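# THE NUMBER OF OBSERVATIONS NEEDED FOR SMOOTH NONCONVEX OPTIMIZATION OVER PROBABILITY MEASURES WITH CONSTRAINTS ON DENSITIES

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper determines how much sampling is needed to find the global optimum of a functional over the probability measures lying between two measures $H^-$ and $H^+$ on a set $Y$. These two measures have known total masses and are otherwise accessible only through random observations. The functional may be nonconvex, but its derivative must be bounded and Lipschitz in total variation.

For $\kappa=H^+(Y)\ge2$ and small accuracy $\varepsilon$, the worst-case number of observations, over sets $Y$ of all dimensions, is of order $\kappa\log\kappa\cdot\varepsilon^{-2}\log(\kappa/\varepsilon)$. It is attained by solving one sampled problem globally and then making one pass of a stochastic quasigradient method. The upper bound extends to nonconvex constraints of the same smoothness. Only observations are counted, not arithmetic operations.

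## 1. INTRODUCTION

Let $Y$ be a Borel subset of a Euclidean space, and let $H^-\le H^+$ be finite measures on $Y$ with $H^-(Y)\le1\le\kappa:=H^+(Y)$. We study the problem posed by Ermoliev and Gaivoronski [1]:

$$V=\sup_H\ \Psi^0(H)\tag{1}$$

$$\Psi^i(H)\le0,\quad i=1,\dots,m\tag{2}$$

$$H^-\le H\le H^+\tag{3}$$

$$H(Y)=1.\tag{4}$$

We assume that it is feasible, and denote by $G$ the set defined by (3)–(4). We write $\nu(f)=\int f\,d\nu$, $\|\nu\|=\sup_{|f|\le1}\nu(f)$ and $a_+=\max(a,0)$.

A functional $\Psi$ on the probability measures on $Y$ is called *smooth* if there is a jointly measurable function $q(y,H)$, with $\int q(y,H)\,dH(y)=0$, such that for all $y,H,H'$

$$\frac{d}{d\alpha}\Psi(H+\alpha(H'-H))\Big|_{\alpha=0+}=\int q(y,H)\,d(H'-H),$$

$$|q(y,H)|\le1,\qquad|q(y,H)-q(y,H')|\le\|H-H'\|.\tag{5}$$

Any derivative which is bounded and Lipschitz can be brought to this form by centering and scaling. Throughout, $\Psi^0,\dots,\Psi^m$ are smooth, with derivatives $q^0,\dots,q^m$. Neither convexity nor continuity in $y$ is assumed. Up to scaling, the class contains all multiple integrals of bounded kernels. It also contains $F(\int\psi\,dH)$ whenever $\psi$ is a bounded measurable map into a separable Banach space and $F$ has a Lipschitz derivative.

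Put $R=H^+-H^-$, $w^-=H^-(Y)$, $w=1-w^-$ and $\rho=R(Y)$. Write $H^-=w^-P^-$ and $R=\rho P$, where $P^-$ and $P$ are probability measures. The functionals and the masses are known, while $P^-$ and $P$ are not. An *observation* is an independent draw $(x,y)$ from $P^-\otimes P$.

A *rule* is a measurable function $h:Y\to[0,1]$. It defines the measure $H_h=H^-+hR$, which satisfies (3) exactly. We call $h$ an *$\varepsilon$-solution* if some $H\in G$ satisfies

$$\|H-H_h\|\le\varepsilon,\qquad\Psi^0(H)\ge V-\varepsilon,\qquad\Psi^i(H)\le\varepsilon\quad(i\ge1).$$

The motivating example is the choice of $n$ objects from a population of $N$ [2]. There $H^-=0$, $\kappa=N/n$, and $h(y)$ is the probability of accepting an object with characteristics $y$.

Several special cases have been studied. For linear functionals, [1] gives duality relations and a stochastic quasigradient method. With $m=0$ and $H^-=0$ the value is then a conditional value-at-risk, whose sampling error is well understood [3]. For concave criteria of an information matrix, Pronzato and Wang [4] give a convergent sequential selection method. Nonconvex polynomial functionals arise in the sampling of dense graphs and constraint satisfaction problems [5–7]. For these problems, at fixed degree, the optimal sample size $\varepsilon^{-2}$ was recently obtained by Bender and Krauthgamer [8] (Max-Cut) and by Bei and Wu [9]. Growing degree is considered in [10]. For the general problem (1)–(4), the paper [1] derives optimality conditions and leaves numerical methods open.

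The purpose of this paper is to give a method for the general smooth problem and to show that it uses observations optimally. For $m=0$, $\kappa\ge2$ and $\varepsilon$ below an absolute constant, we prove that

$$\frac{\kappa\,\log\kappa\,\log(\kappa/\varepsilon)}{\varepsilon^2}\tag{6}$$

observations, up to absolute constant factors, are sufficient (Theorem 2) and in the worst case necessary (Theorem 3). This holds both for estimating $V$ within $\varepsilon$ and for finding an $\varepsilon$-solution, with probability $2/3$. The upper bound does not involve the dimension of $Y$, and $m$ enters it only through logarithms. The lower bound applies to every procedure. In particular, the $\varepsilon^{-2}$ law for polynomials of fixed degree fails for smooth functionals, even when $\kappa=2$.

The proofs draw on several known ideas:

- Maurey's empirical approximation [11];
- chaining of mutual information [12], and conditioning on a doubled sample [13];
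- telescoping of information, as in correlation rounding [14];
- gradual replacement of one solution by another, as in [15], and exponential weights for multipliers, as in [16];
- the second moment method for sparse alternatives [17].

The main new steps are Lemma 3, which approximates a derivative at all accuracies within a single information budget, and the nested construction of Lemma 7.

## 2. THE LINEAR PROBLEM

We use $2N$ observations $(x_t,y_t)$, where $N\ge\kappa$. A *random* object is a measurable function of them, unless other randomness is introduced explicitly. The letter $C$ denotes absolute constants. Put

$$\Lambda=\log(2\kappa(m+1))\,\log(2N),\qquad e_N=\sqrt{\kappa\Lambda/N}.$$

The first $N$ observations define

$$\hat H^-=\frac{w^-}{N}\sum_{t\le N}\delta_{x_t},\qquad\hat R=\frac\rho N\sum_{t\le N}\delta_{y_t}.$$

Let $\hat G$ be the nonempty set of probability measures between $\hat H^-$ and $\hat H^-+\hat R$. The values of the linear problem and of its sampled version are

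$$s(r)=\sup_{H\in G}H(r),\qquad\hat s(r)=\sup_{H\in\hat G}H(r).$$

We begin with a form of Lemma 1 of [1].

**Lemma 1.** *Suppose that $r$ is measurable and $|r|\le1$. Then for every real $c$,*

$$s(r)=H^-(r)-w+\int_{-1}^1\min\{w,R(r>t)\}\,dt\ \le\ H^-(r)+wc+R((r-c)_+).$$

*The same holds for $\hat s$, $\hat H^-$ and $\hat R$.*

*Proof.* An element of $G$ has the form $H^-+\nu$ with $0\le\nu\le R$ and $\nu(Y)=w$. We have $\nu(r)=-w+\int_{-1}^1\nu(r>t)\,dt$ and $\nu(r>t)\le\min\{w,R(r>t)\}$. Equality holds when $\nu$ equals $R$ above a suitable level of $r$, is a multiple of $R$ on that level, and vanishes below it. The last inequality follows from $\nu(r)=wc+\nu(r-c)$. ∎

We shall compare $\hat s(r)$ with $s(r)$ when $r$ is a combination of derivatives chosen *after* the observations are made. Call $(H,u,c)$ *admissible* if $H$ is a probability measure, $\sum_{i=0}^m|u_i|\le1$, $|c|\le1$, and

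$$H\le\Gamma:=H^++\frac1N\sum_{t\le2N}(w^-\delta_{x_t}+\rho\,\delta_{y_t}).$$

With such a triple we associate the function

$$f(y)=\sum_{i=0}^mu_iq^i(y,H)-c.\tag{7}$$

Integrating (5) along a segment gives, for every smooth $\Psi$,

$$|\Psi(H')-\Psi(H)|\le\|H'-H\|,\qquad|\Psi(H')-\Psi(H)-(H'-H)(q(\cdot,H))|\le\tfrac12\|H'-H\|^2.\tag{8}$$

We first show that $f$ can be estimated from a short random description. For a fixed triple, let $\mu$ be the law of $Z=(X,j,a,b)$, where $X$, $(j,a)$ and $b$ are independent and:

- $X$ has law $H$;
- $(j,a)\in\{0,\dots,m\}\times\{\pm1\}$ satisfies $E[a\mathbf 1_{j=i}]=u_i$ for each $i$;
- $b\in\{\pm1\}$ has mean $c$.

For independent $Z_1,\dots,Z_k$ with law $\mu$, put

$$H^{(k)}=\frac1k\sum_{l\le k}\delta_{X_l},\qquad T_k(y)=\frac1k\sum_{l\le k}\big(a_lq^{j_l}(y,H^{(k)})-b_l\big).$$

The map $(Z_1,\dots,Z_k)\mapsto T_k$ does not depend on the triple.

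**Lemma 2.** *There is an absolute constant $C_1$ such that, for all $k$ and $y$,*

$$E\exp\big(k(T_k(y)-f(y))^2/C_1\big)\le2.$$

*Proof.* Let $\Psi$ be smooth and $0\le\alpha\le1$. Pass from $H$ to $H^{(k)}$ by replacing $H/k$ with $\delta_{X_l}/k$, one $l$ at a time. At each step the linear term in (8) has mean zero and the remainder is at most $2/k^2$. Hence

$$\big|E\Psi((1-\alpha)H^{(k)}+\alpha\delta_y)-\Psi((1-\alpha)H+\alpha\delta_y)\big|\le2/k.$$

By (8) and the centering of $q$, for any probability measure $H'$ the quotient $[\Psi((1-\alpha)H'+\alpha\delta_y)-\Psi(H')]/\alpha$ is within $2\alpha$ of $q(y,H')$. Taking $\alpha=k^{-1/2}$, we obtain

$$|Eq(y,H^{(k)})-q(y,H)|\le\frac4{k\alpha}+4\alpha=\frac8{\sqrt k}.$$

The variables $(j_l,a_l)$ are independent of $H^{(k)}$, so $|ET_k(y)-f(y)|\le8/\sqrt k$.

Changing one $Z_l$ changes $T_k(y)$ by at most $6/k$. By the bounded differences inequality [18], the probability that $|T_k(y)-ET_k(y)|>x$ is at most $2e^{-kx^2/18}$. The two estimates give the lemma. ∎

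Let $D$ denote relative entropy and $I$ mutual information. We use the chain rule, the data processing inequality, and the entropy inequality [18]

$$E_{Q'}g\le D(Q'\|Q)+\log E_Qe^g.\tag{9}$$

A description of length $k$ may carry information proportional to $k$. Paying this at every dyadic value of $k$ would lose a logarithm. We avoid the loss by using one description to simulate another, and keeping only the simulated one.

**Lemma 3.** *Suppose that $\sigma$ is a random variable with finitely many values, and that:*

1. *Each value of $\sigma$ determines a triple, with associated function $f_\sigma$ and law $\mu_\sigma$.*
2. *There are a constant $A$ and a probability measure $\lambda$ such that $\mu_\sigma\le A\lambda$ for all $\sigma$.*

*Then for every $S$ there are random functions $F_0,\dots,F_S$, bounded by $2$ and conditionally independent given $\sigma$, with the following properties. Here $\Delta_s=F_s-f_\sigma$.*

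(i) $\sum_s2^{-s}I(\sigma;F_s)\le4\log A$.

(ii) *For every $s$ and $y$, $E\exp(2^s\Delta_s(y)^2/(9C_1))\le2$.*

(iii) *For every $y$ and every $\omega=\omega(\sigma)\in[0,1]$ with mean $p>0$,*

$$\sum_s2^sE[\omega\,\Delta_s(y)^2]\le Cp\,(S+1+\log(1/p)).$$

*Proof.* Given $\sigma$, let $Z_1,Z_2,\dots$ be independent with law $\mu_\sigma$. Fix $k=2^s$, and let $U,U',U''$ be the first three blocks of length $k$. Draw $\tilde U$ from the conditional law of $U''$ given $(U,U')$, independently of $\sigma$ given $(U,U')$. Then $(U,U',\tilde U)$ has the same law as $(U,U',U'')$.

Set $F_s=T_k(\tilde U)$. Properties (i)–(iii) involve only the laws of the pairs $(\sigma,F_s)$, so we may take the $F_s$ conditionally independent given $\sigma$.

(i) Let $D_k$ be the relative entropy of the law of $(Z_1,\dots,Z_k)$ with respect to $\lambda^{\otimes k}$. Then $0\le D_k\le k\log A$. By data processing,

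$$I(\sigma;F_s)\le I(U,U';\tilde U)\le I(Z_1,\dots,Z_{2k};Z_{2k+1},\dots,Z_{4k})=D_{4k}-2D_{2k}.$$

After division by $k$, the right side is $4\left(\frac{D_{4k}}{4k}-\frac{D_{2k}}{2k}\right)$. These terms telescope over $k=2^s$.

(ii) Evaluating all functions at $y$, write $\Delta_s=B+B'$, where

$$B=T_k(U')-f_\sigma,\qquad B'=T_k(\tilde U)-T_k(U').$$

The pair $(U,B')$ has the law of $(U,T_k(U'')-T_k(U'))$, and the blocks $U,U',U''$ are independent given $\sigma$. Lemma 2 and convexity therefore give

$$E[e^{kB^2/C_1}\mid\sigma]\le2,\qquad E[e^{kB'^2/(4C_1)}\mid U]\le2.\tag{10}$$

Since $\Delta_s/3=\frac13B+\frac23(B'/2)$, another use of convexity gives (ii).

(iii) Let $E'$ denote expectation under the law with density $\omega/p$. The first inequality of (10) gives $kE'B^2\le C_1$.

Let $D'_k$ be the relative entropy of the new law of $(Z_1,\dots,Z_k)$ with respect to the old one. Then $0\le D'_k\le\log(1/p)$. The conditional law of $\tilde U$ given $(U,U')$ is the same under both laws. Thus the conditional relative entropy of $(U',\tilde U)$ given $U$ is $D'_{2k}-D'_k$. Applying (9) conditionally on $U$, and then (10), we get

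$$kE'B'^2\le4C_1(D'_{2k}-D'_k+\log2).$$

The entropies again telescope, and (iii) follows. ∎

**Lemma 4.** *Suppose that:*

1. *$(H,u,c)$ is a random admissible triple, with function $f$ given by (7).*
2. *For each $t\le2N$, the rule $h_t$ depends only on the observations before time $t$.*
3. *$(z_t,Q)$ stands either for $(x_t,P^-)$ or for $(y_t,P)$.*

*Put $p=E\,N^{-1}\sum_t(\delta_{z_t}+Q)(h_t\mathbf 1_{f>0})$. Then*

$$\Big|E\,\frac1N\sum_t(\delta_{z_t}-Q)(h_tf_+)\Big|\le C\sqrt{(p+1/N)\Lambda/N}.$$

*Proof.* Generate observation $t$ by drawing two independent observations, labelled $+$ and $-$, and choosing one with a uniform sign $\sigma_t$. The unused observations are independent of the used ones. In both expectations of the lemma we may therefore replace $Q$ by the unit mass at the unused point.

Condition on all $4N$ labelled observations, so that only $\sigma$ is random. Index the points by $i=(t,\pm)$, and put $f_i=f(z_i)$ and $\omega_i=h_t(z_i)$. For $v\in\mathbb R^{4N}$ define

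$$X(v)=\sum_t\sigma_t(\omega_{t,+}v_{t,+}-\omega_{t,-}v_{t,-}),\qquad|v|_\omega^2=\sum_i\omega_iv_i^2.$$

We must estimate $EX(f_+)$.

The weights $\omega_{t,\pm}$ depend only on $\sigma_1,\dots,\sigma_{t-1}$, and $\cosh(a-b)\le e^{a^2+b^2}$. Successive conditioning gives $E\exp(X(v)-|v|_\omega^2)\le1$ for each fixed $v$. Let $W$ be a bounded random vector. Apply (9) to the joint law of $(\sigma,W)$ and the product of its marginals, with $g=X(\beta W)-|\beta W|_\omega^2$. Optimizing over real $\beta$ yields

$$|EX(W)|\le2\sqrt{I(\sigma;W)\,E|W|_\omega^2}.\tag{11}$$

For all $\sigma$, the measure $H$ is dominated by one measure of mass $5\kappa$, obtained by including both labelled observations in $\Gamma$. Normalize this measure and take the uniform law for $(j,a,b)$. Lemma 3 then applies with $A=20\kappa(m+1)$. Take $S=\lceil\log_2N\rceil$, and define

$$W_{s,i}=F_s(z_i)\,\mathbf 1\{F_s(z_i)>\tau2^{-s/2}\},\qquad\tau^2=C_2\log(2N).$$

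If $f_i\le0$, then

$$W_{s,i}^2\le\Delta_s(z_i)^2\,\mathbf 1\{2^s\Delta_s(z_i)^2>\tau^2\}.$$

By Lemma 3(ii), the right side has mean at most $2^{-s}/N$ when the absolute constant $C_2$ is large enough.

If $f_i>0$, then

$$(W_{s,i}-f_i)^2\le4\Delta_s(z_i)^2+f_i^2\,\mathbf 1\{2^sf_i^2\le4\tau^2\}.$$

Indeed, if $W_{s,i}=0$ and $f_i>2\tau2^{-s/2}$, then $|\Delta_s(z_i)|\ge f_i/2$. The last term, multiplied by $2^s$ and summed over $s$, is at most $8\tau^2$.

Apply Lemma 3(iii) with the weight $\omega_i\mathbf 1_{f_i>0}$, whose mean we denote by $p_i$. Since $p_i\log(1/p_i)\le p_i\log N+1/N$, the errors $\gamma_s^2=E|W_s-f_+|_\omega^2$ satisfy

$$\sum_s2^s\gamma_s^2\le B_0:=C\log(2N)\Big(1+\sum_ip_i\Big).\tag{12}$$

Now write

$$f_+=W_0+\sum_{s=1}^S(W_s-W_{s-1})+(f_+-W_S),$$

and put $I_s=I(\sigma;F_s)$. Conditional independence gives $I(\sigma;W_s-W_{s-1})\le I_s+I_{s-1}$. Since $|f|\le2$, we have $E|W_0|_\omega^2\le CB_0$. For the final term we use $|X(v)|\le2\sqrt N|v|_\omega$. By (11), (12), Lemma 3(i) and the Cauchy–Schwarz inequality,

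$$|EX(f_+)|\le C\sqrt{I_0B_0}+C\sum_{s=1}^S\sqrt{(I_s+I_{s-1})(\gamma_s^2+\gamma_{s-1}^2)}+2\sqrt N\gamma_S\le C\sqrt{B_0\log A}.$$

Finally, average over the labelled observations. The mean of $\sum_ip_i$ is $Np$, so Jensen's inequality completes the proof. ∎

We use this lemma in two ways. For the points $x_t$ we multiply its bound by $w^-\le1$ and obtain at most $Ce_N$. For the points $y_t$ we multiply it by $\rho\le\kappa\le N$ and use

$$\rho\sqrt{(p+1/N)\Lambda/N}\le\sqrt{\rho p+1}\;e_N.\tag{13}$$

**Theorem 1.** *Suppose that $(H,u,0)$ is a random admissible triple and $r=\sum_iu_iq^i(\cdot,H)$. Then*

$$E[\hat s(r)-s(r)]\le Ce_N.$$

*Proof.* Put $a(t)=\hat R(r>t)$ and $b(t)=R(r>t)$. By Lemma 1,

$$\hat s(r)-s(r)=(\hat H^--H^-)(r)+\int_{-1}^1[\min(w,a(t))-\min(w,b(t))]\,dt.$$

We apply Lemma 4 with rules equal to $1$ for the first $N$ observations and $0$ afterwards. Writing $r=r_+-(-r)_+$ bounds the mean of the first term by $Ce_N$.

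The second term vanishes if $w=0$. If $w>0$, then

$$\min(w,a)-\min(w,b)\le(a-b)\,\mathbf 1_{b\le w}\int_1^\infty\mathbf 1_{a\le\theta w}\,\frac{d\theta}{\theta^2}.$$

To check this, note that the integral equals $\min(1,w/a)$. For $b>w$ the left side is nonpositive. For $b\le w$ the right side is at least $\min(w,a)-b$.

The functions $a$ and $b$ are nonincreasing, right-continuous and zero at $1$. Hence the set of $t\in[-1,1]$ with $b(t)\le w$ and $a(t)\le\theta w$ is an interval $[c_\theta,1]$. The second term is therefore at most

$$\int_1^\infty(\hat R-R)((r-c_\theta)_+)\,\frac{d\theta}{\theta^2}.$$

For the triple $(H,u,c_\theta)$ we have $\rho p=E[a(c_\theta)+b(c_\theta)]\le2\theta$. By Lemma 4 and (13), the mean of the last integral is at most $Ce_N\int_1^\infty\theta^{-3/2}d\theta$. ∎

## 3. THE GENERAL NONLINEAR PROBLEM

We first compare the objects accepted by a sequence of rules with the measure defined by the average rule. Consider either the first or the second block of $N$ observations, with rules $h_t$ depending only on the past. Summing over this block, put

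$$\nu_t=w^-\delta_{x_t}+\rho\,h_t(y_t)\delta_{y_t},\qquad\nu=\frac1N\sum_t\nu_t,\qquad h=\frac1N\sum_th_t.\tag{14}$$

**Lemma 5.** *Suppose that $E\nu(Y)\le4$. Then:*

(i) $E|\nu(Y)-H_h(Y)|\le2\sqrt{\kappa/N}$.

(ii) *For any random probability measures $K',K''\le\Gamma$,*

$$E\max_i|\Psi^i(K')-\Psi^i(K'')|\le E\|K'-\nu\|+E\|K''-H_h\|+Ce_N.$$

*Proof.* (i) The martingale differences $\rho(h_t(y_t)-P(h_t))$ have total variance at most $\rho^2\sum_tEh_t(y_t)\le4\kappa N$.

(ii) Choose a random index $i$ and a sign attaining the maximum. With this sign, let $r_\alpha=\pm q^i(\cdot,\alpha K'+(1-\alpha)K'')$. The maximum equals

$$\int_0^1(K'-K'')(r_\alpha)\,d\alpha\le\|K'-\nu\|+\|K''-H_h\|+\int_0^1(\nu-H_h)(r_\alpha)\,d\alpha.$$

For each $\alpha$, apply Lemma 4 to $r_\alpha$ and to $-r_\alpha$, with all rules zero outside the block. For the points $x_t$ use the rule $1$. For the points $y_t$ use $h_t$, so that $\rho p\le8$. By (13), $E(\nu-H_h)(r_\alpha)\le Ce_N$. ∎

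We shall also correct total masses. Suppose that a measure $\nu$ lies between two measures, of masses at most $1$ and at least $1$ respectively. Moving $\nu$ along the segment towards one of them gives a probability measure between them, at distance $|\nu(Y)-1|$ from $\nu$.

The method has two stages.

**Stage 1.** Using the first $N$ observations, find a global solution $K$ of

$$\hat V=\max\{\Psi^0(K):K\in\hat G,\ \Psi^i(K)\le\varepsilon/2,\ i=1,\dots,m\}.\tag{15}$$

If (15) is infeasible, take any $K\in\hat G$. This is a continuous problem on a compact polytope of $N$ weights, so $K$ can be chosen measurably. It may be nonconvex, and we make no claim that it can be solved in polynomial time.

**Stage 2.** The measure $K$ is carried by the first sample and gives no rule for new points. We replace it gradually by new observations, keeping every functional from deteriorating by much. Put $\Phi^0=\Psi^0$ and $\Phi^i=-\Psi^i$ for $i\ge1$. Set

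$$\eta=\frac1{\sqrt{\kappa N}},\qquad\beta=\eta\sqrt{\log(m+2)},\qquad M=N+3/\eta\le4N.$$

Start with $H_{N+1}=K$ and $c_{N+1}=0$. For $t=N+1,\dots,2N$, compute

$$u_t^i=\frac{\exp\{\beta M[\Phi^i(K)-\Phi^i(H_t)]\}}{1+\sum_{j=0}^m\exp\{\beta M[\Phi^j(K)-\Phi^j(H_t)]\}},\tag{16}$$

$$r_t=u_t^0q^0(\cdot,H_t)-\sum_{i=1}^mu_t^iq^i(\cdot,H_t),\qquad h_t=\mathbf 1\{r_t>K(r_t)+c_t\}.$$

Then observe $(x_t,y_t)$, form $\nu_t$ as in (14), put $n_t=\nu_t(Y)$, and update

$$c_{t+1}=c_t+\eta(n_t-1),\qquad H_{t+1}=H_t+\frac{\nu_t-n_tK}{M}.\tag{17}$$

The output is the average rule $h$ of (14). The recursion for $c_t$ is the quasigradient step of [1], with a constant stepsize.

**Lemma 6.** *Suppose that $K\in\hat G$ depends only on the first $N$ observations. Then:*

(i) *Every $H_t$ is a probability measure dominated by $\Gamma$. Moreover,*

$$|\nu(Y)-1|\le3\sqrt{\kappa/N},\qquad\|H_{2N+1}-\nu\|\le9\sqrt{\kappa/N}.$$

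(ii) $E\max_i[\Phi^i(K)-\Phi^i(H_{2N+1})]_+\le Ce_N$.

*Proof.* All sums over time below are restricted to Stage 2.

(i) We argue by induction on $t$. We have $|r_t-K(r_t)|\le2$. If $c_t\ge2$, then $n_t=w^-\le1$. If $c_t<-2$, then $n_t=\kappa\ge1$. Each step of $c_t$ has length at most $\eta\kappa\le1$, so $|c_t|\le3$ throughout.

It follows that every partial sum of the numbers $n_t-1$ has absolute value at most $3/\eta$. In particular, $\sum_tn_t\le M$. Thus

$$H_t=\Big(1-\frac1M\sum_{l<t}n_l\Big)K+\frac1M\sum_{l<t}\nu_l$$

is a probability measure dominated by $\Gamma$, and $|\nu(Y)-1|\le3/(\eta N)$.

At the end, the coefficient of $K$ is at most $6/(\eta N)$. The remaining part is $(N/M)\nu$, which is within $3/(\eta N)$ of $\nu$. This proves (i).

(ii) Put $g_t=\nu_t(r_t)-n_tK(r_t)$ and $c'=K(r_t)+c_t$. Given the past, $\nu_t$ has mean $H^-+h_tR$. By Lemma 1,

$$E[g_t-c_tn_t\mid\text{past}]=H^-(r_t)-w^-c'+R((r_t-c')_+)\ge s(r_t)-c'.$$

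Since $K(r_t)\le\hat s(r_t)$, Theorem 1 gives

$$Eg_t\ge E[c_t(n_t-1)]-Ce_N.$$

We have $\sum_tn_t^2\le\kappa M$. Squaring the recursion for $c_t$ and summing gives

$$\sum_tc_t(n_t-1)\ge-\frac\eta2\sum_t(n_t-1)^2\ge-\eta\kappa M.$$

Consequently,

$$E\sum_tg_t\ge-\eta\kappa M-CNe_N.\tag{18}$$

Let $L_t$ be the logarithm of the denominator in (16), and put $z_t^i=M[\Phi^i(H_t)-\Phi^i(H_{t+1})]$. By (8),

$$|z_t^i|\le2n_t,\qquad\sum_iu_t^iz_t^i\le-g_t+2n_t^2/M.$$

Apply Hoeffding's lemma to the variable which equals $z_t^i$ with probability $u_t^i$ and is zero otherwise. This yields

$$L_{t+1}-L_t\le\beta(-g_t+2n_t^2/M)+2\beta^2n_t^2.$$

Also $L_{N+1}=\log(m+2)$, and the maximum in (ii) is at most $L_{2N+1}/(\beta M)$. Summing and using (18), we bound its mean by

$$\frac{\log(m+2)}{\beta M}+\eta\kappa+Ce_N+\frac{2\kappa}M+2\beta\kappa\le Ce_N.\qquad∎$$

**Theorem 2.** *Suppose that:*

1. *Problem (1)–(4) is feasible.*
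2. *The functionals $\Psi^0,\dots,\Psi^m$ are smooth.*
3. *$N\ge\kappa$ and $\varepsilon>0$.*

*Then, with an absolute constant $C$:*

(i) *The rule produced by (15)–(17) from $2N$ observations is an $\varepsilon$-solution with probability at least*

$$1-\frac C\varepsilon\sqrt{\frac{\kappa\,\log(2\kappa(m+1))\,\log(2N)}N}.$$

(ii) *If $m=0$, then $E|\hat V-V|\le C\sqrt{\kappa\log(2\kappa)\log(2N)/N}$.*

*Proof.* Fix a feasible $H^*$ with $\Psi^0(H^*)\ge V-\varepsilon/4$. By the Radon–Nikodym theorem, $H^*=H_{h^*}$ for some rule $h^*$. Use this constant rule in (14) on the first block. The resulting measure has mean mass $1$, and correcting its mass gives $K^*\in\hat G$. By Lemma 5,

$$E\max_i|\Psi^i(K^*)-\Psi^i(H^*)|\le Ce_N.\tag{19}$$

Next let $h$ be the output of Stage 2, and correct the mass of $H_h$ to obtain $\bar H\in G$. Lemmas 5(i) and 6(i) give

$$E\|\bar H-H_h\|\le5\sqrt{\kappa/N}.\tag{20}$$

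Apply Lemma 5(ii) to $H_{2N+1}$ and $\bar H$. Together with Lemma 6, it gives

$$E\max_i[\Phi^i(K)-\Phi^i(\bar H)]_+\le Ce_N.\tag{21}$$

By Markov's inequality, the three random quantities in (19)–(21) are all at most $\varepsilon/4$, except with probability at most $Ce_N/\varepsilon$. When they are, $K^*$ is feasible for (15). Hence $\Psi^0(K)\ge V-\varepsilon/2$ and $\Psi^i(K)\le\varepsilon/2$ for $i\ge1$. The measure $\bar H$ then shows that $h$ is an $\varepsilon$-solution.

If $m=0$, problem (15) does not involve $\varepsilon$. Letting $\varepsilon\to0$ in the choice of $H^*$, we get $E(V-\hat V)_+\le Ce_N$ from (19). Since $\Psi^0(\bar H)\le V$, we get $E(\hat V-V)_+\le Ce_N$ from (21). ∎

For $m=0$, $\kappa\ge2$ and $\varepsilon\le1/2$, a constant multiple of (6) therefore suffices for both tasks.

**Example.** In the finite population problem, take $H^-=0$, $m=0$ and $\kappa=N/n$ with $9<n\le N$, and regard the first block as a pilot sample. Stage 2 sees the next $N$ objects one at a time and decides on each immediately. By Lemma 6(i), the number accepted is within $3\sqrt n$ of $n$, and their empirical distribution is within $12/\sqrt n$ of $H_{2N+1}$.

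The best $n$ of these $N$ objects, chosen with hindsight, have expected criterion value at most $E\hat V$, since the two blocks have the same law. By Lemma 6(ii), for any smooth criterion the expected loss against that choice is at most

$$C\sqrt{\log(2N/n)\log(2N)/n}.$$

## 4. LOWER BOUNDS

In this section $m=0$, $H^-=0$ and $H^+=\kappa P$. We write $V(P)$ for the optimal value, and $c$ for small positive absolute constants.

We say that a smooth functional *hides a gap $\gamma$ from $N$ observations* if there are a distribution $P_0$ and a finite family of distributions $P_J$ such that:

- $V(P_J)\ge V(P_0)+\gamma$ for every $J$;
- the uniform mixture of the laws $P_J^{\otimes N}$ has $\chi^2$-divergence at most $0.01$ from $P_0^{\otimes N}$.

With $L_J=dP_J/dP_0$ and independent uniform indices $J,J'$, this divergence is given by

$$1+\chi^2=E_{J,J'}\Big(\int L_JL_{J'}\,dP_0\Big)^N.\tag{22}$$

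The first construction superposes many small gains, each at its own scale. At any given measure, at most one scale contributes to the second derivative.

**Lemma 7.** *Suppose that $\kappa\ge2$ and that $\gamma>0$ is below a sufficiently small absolute constant. Then a smooth functional on a finite set hides a gap $c\gamma$ from every $N\le c\kappa\log\kappa\cdot\gamma^{-2}\log(1/\gamma)$ observations.*

*Proof.* Let $S$ be the largest integer with $256^S\le1/\gamma$. For $s=1,\dots,S$, put

$$d_s=16^s\lceil\log\kappa\rceil,\qquad\varepsilon_s=\frac{c_14^{-s}}{\sqrt S},\qquad b_s=\frac{4\gamma}{S\varepsilon_s}.$$

The absolute constant $c_1\le1$ is fixed below. For small $\gamma$ we have $\sum_sb_s^2\le1$.

Choose $2^{d_s}$ words $\xi_{s,j}\in\{\pm1\}^{8d_s}$ at mutual Hamming distance at least $2d_s$. A greedy choice works, since a ball of that radius contains at most a fraction $e^{-d_s}$ of the cube. In the norm $|z|_s=\|z\|_2/\sqrt{8d_s}$, these words are at least $1$ apart.

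*The distributions.* Let $Y$ be the disjoint union of $Y_1$ and $Y_2$. A point of $Y_1$ is a family of signs $\psi_{s,j}$, one for each word, and $Y_2=\prod_s\mathbb R^{8d_s}$. Under $P_0$, the set $Y_1$ has probability $1/(2\kappa)$. The conditional law is uniform on $Y_1$ and standard Gaussian on $Y_2$.

For $J=(j_1,\dots,j_S)$, let $L_J=\prod_s(1+b_s\psi_{s,j_s})$ on $Y_1$ and $L_J=1$ on $Y_2$. Then

$$\int L_JL_{J'}\,dP_0=1+\frac1{2\kappa}\Big(\prod_{s:j_s=j'_s}(1+b_s^2)-1\Big)\le\exp\Big(\frac1\kappa\sum_{s:j_s=j'_s}b_s^2\Big).$$

If $N\le c_1^2\kappa S\lceil\log\kappa\rceil/(64\gamma^2)$, then $Nb_s^2/\kappa\le d_s/4$. By (22),

$$1+\chi^2\le\prod_s(1+2^{-d_s}e^{d_s/4})<1.01.$$

*A feasible measure for each alternative.* With signs taken coordinatewise, define

$$z_s(H)=\int_{Y_2}\operatorname{sign}(y_s)\,dH,\qquad\ell_{s,j}(H)=H(Y_1\cap\{\psi_{s,j}=1\})-\tfrac14.$$

Let $v_J$ be the unit vector with blocks $\xi_{s,j_s}/\sqrt{8d_sS}$. Choose $t_0\ge0$ so that the half-space $\{\langle v_J,y\rangle>t_0\}$ has Gaussian probability $1/\kappa$.

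Let $H_J=\kappa P_J$ on $Y_1$. On $Y_2$, let $H_J$ be half of the Gaussian law conditioned on this half-space. Then $H_J$ is a probability measure, $H_J\le\kappa P_J$, and $\ell_{s,j_s}(H_J)=b_s/4$.

Given $\langle v_J,y\rangle=g$, a coordinate $y_i$ is normal with mean $gv_{J,i}$ and variance $1-v_{J,i}^2$. Hence $z_s(H_J)=a_s\xi_{s,j_s}$, where $a_s$ does not depend on $J$. On the half-space we have $g\ge0$, and $g\ge c\sqrt{\log\kappa}$ with conditional probability at least $1/2$. Therefore

$$a_s\ge c\min\Big\{1,\sqrt{\frac{\log\kappa}{d_sS}}\Big\}.$$

We fix $c_1$ so that $a_s\ge4\varepsilon_s$.

*The functional.* For a prefix $\pi=(j_1,\dots,j_s)$, consider the affine map

$$A_\pi(H)=\Big(\frac{2^{s-t}}{\varepsilon_t}\big(z_t(H)-a_t\xi_{t,j_t},\ \ell_{t,j_t}(H)\big)\Big)_{t\le s}.$$

Its values are measured in the Euclidean norm formed from the norms $|\cdot|_t$ and the scalar coordinates. Since $\varepsilon_t=4^{s-t}\varepsilon_s$, its linear part has norm at most $2/\varepsilon_s$ with respect to total variation.

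Fix a $C^\infty$ function $\varphi:\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Summing over the prefixes of all lengths $s=1,\dots,S$, define

$$\Psi=\sum_\pi\Psi_\pi,\qquad\Psi_\pi(H)=\varepsilon_s\,\ell_{s,j_s}(H)\,\varphi(|A_\pi(H)|^2).$$

We have $\Psi_\pi=\varepsilon_s^2F(A_\pi)$, where $F(z)$ is the last coordinate of $z$ times $\varphi(|z|^2)$. The first two derivatives of $F$ have norms bounded independently of the dimension. Thus the first derivative of $\Psi_\pi$ has norm at most $C\varepsilon_s$. Its second derivative has norm at most $C$, and vanishes unless $2\le|A_\pi|^2\le3$.

Call $\pi$ *active* at $H$ if $|A_\pi(H)|^2\le3$. Inactive prefixes contribute nothing to $\Psi$ or its derivatives. If $\pi$ is active, then $|z_t(H)-a_t\xi_{t,j_t}|_t<a_t/2$ for each $t\le s$. So at most one prefix of each length is active. Moreover, every proper prefix $\pi'$ of an active $\pi$ satisfies

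$$|A_{\pi'}(H)|^2\le\tfrac14|A_\pi(H)|^2\le\tfrac34.$$

The active prefixes therefore form a chain, and only the longest can contribute to the second derivative. Both derivatives of $\Psi$ are bounded by an absolute constant, so $c\Psi$ is smooth.

*The gap.* If $H\le\kappa P_0$, then every $\ell_{s,j}(H)$ is nonpositive, so $\Psi(H)\le0$. For a prefix $\pi$ of $J$, on the other hand,

$$|A_\pi(H_J)|^2=\sum_{t\le s}4^{s-t}\,\frac{\gamma^2256^t}{c_1^4}\le\frac{2\gamma}{c_1^4}\le2.$$

Hence $\Psi(H_J)=\sum_s\varepsilon_sb_s/4=\gamma$.

Finally, only finitely many orthants and half-spaces of $Y_2$ have been used. Replacing $Y_2$ by the cells of the partition they generate makes $Y$ finite. ∎

The second construction is needed when $\kappa$ is large compared with $1/\varepsilon$.

**Lemma 8.** *Suppose that $\kappa$ exceeds a sufficiently large absolute constant and $0<\gamma\le1$. Then a smooth functional on a finite set hides a gap $c\gamma$ from every $N\le c\kappa(\log\kappa)^2/\gamma^2$ observations.*

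*Proof.* Put $d=\lceil32\log(\kappa+1)\rceil$ and $k=\lfloor\kappa\rfloor$, and let $\alpha\le1/4$ be a small absolute constant. The set $Y$ and the measure $\kappa P_0$ consist of three parts:

- an array $Y_1$ of $d$ rows and $k$ columns, in which each cell has mass $\alpha/d$;
- one point $y_0$ of mass $1$;
- the cube $Y_2=\{\pm1\}^{Y_1}$, carrying uniformly the remaining mass, which is at least $\kappa/2$.

For $e\in Y_1$, let $z_e(H)=\int_{Y_2}y_e\,dH$, and define

$$\Psi(H)=\sum_{e\in Y_1}H(\{e\})\,\big(z_e(H)-\tfrac14\big).$$

This is a double integral of a kernel bounded by $5/4$, so $c\Psi$ is smooth. We compute the values for $\Psi$ itself.

Fill $\lfloor\log_2\kappa\rfloor$ cells to capacity. Spread mass $1/2$ over the subcube on which the corresponding coordinates equal $1$, and put the rest at $y_0$. This measure is feasible under $P_0$. Thus $V(P_0)\ge c_2\alpha$, where $c_2>0$ is absolute and does not depend on $\alpha$. Fix $\alpha\le c_2/8$.

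An index $J$ marks one cell in each row. Under $P_J$, the masses of marked cells are multiplied by $1+\gamma$, and those of the other cells by $1-\gamma/(k-1)$. Let $X$ be the number of rows in which $J$ and $J'$ agree. A row in which they disagree contributes negatively to $\int L_JL_{J'}\,dP_0-1$, so

$$0\le\int L_JL_{J'}\,dP_0\le1+\frac{2\alpha\gamma^2X}{\kappa d}.$$

The variable $X$ is binomial with parameters $d$ and $1/k$. If $N\le\kappa d\log k/(4\alpha\gamma^2)$, then (22) gives

$$1+\chi^2\le Ek^{X/2}\le e^{d/\sqrt k}<1.01$$

for large $\kappa$.

It remains to compare the values. Let $H\le\kappa P_0$ be a probability measure, and put $B=\{e:z_e(H)>1/4\}$. Add a multiple of the uniform law to $H|_{Y_2}$ to make it a probability measure on the cube. Its density is at most $\kappa+1$, and its coordinate means are $z_e=z_e(H)$. Inequality (9), with $g=\sum_ez_ey_e$, gives $\sum_ez_e^2\le2\log(\kappa+1)$. Hence $|B|\le d$ and $H(B)\le\alpha$.

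Both $P_0$ and $\Psi$ are invariant under simultaneous permutations of the cells and the cube coordinates. We may therefore assume that all cells of $B$ are marked by $J$.

Define $H'$ to be $(1+\gamma)H$ on $B$, zero on the other cells, and $(1-2\alpha\gamma)H$ on $Y_2$. The mass assigned is at most

$$1+\gamma H(B)-2\alpha\gamma(1-H(B))\le1.$$

Put the remainder at $y_0$. Then $H'\le\kappa P_J$ and $\Psi(H')\ge(1+\gamma)(\Psi(H)-2\alpha^2\gamma)$. Taking the supremum over $H$ gives

$$V(P_J)-V(P_0)\ge\gamma\,(V(P_0)-4\alpha^2)\ge c_2\alpha\gamma/2.\qquad∎$$

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Suppose that $\kappa\ge2$, $0<\varepsilon\le\varepsilon_0$ and*

$$N\le c\,\frac{\kappa\log\kappa\,\log(\kappa/\varepsilon)}{\varepsilon^2}.$$

*Then there are a finite set $Y$ and a smooth functional $\Psi^0$ such that, for $m=0$, $H^-=0$ and $H^+=\kappa P$, no procedure using $N$ observations can do either of the following with probability at least $2/3$ for every $P$:*

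(i) *estimate $V(P)$ within $\varepsilon$;*

(ii) *produce an $\varepsilon$-solution.*

*This includes randomized procedures which know $Y$, $\kappa$ and $\Psi^0$ completely.*

*Proof.* Apply Lemmas 7 and 8 with $\gamma$ a large constant multiple of $\varepsilon$, and take the stronger conclusion. For bounded $\kappa$, Lemma 7 alone is enough. We obtain a smooth functional which hides a gap $9\varepsilon$ from $N_0$ observations, where $N_0$ is at least a constant multiple of (6).

Since $\chi^2\le0.01$, the probability of any event under $P_0^{\otimes N_0}$ and under the mixture differs by at most $0.05$. An estimate within $4\varepsilon$ of the value distinguishes the two cases. Thus no procedure using $N_0$ observations can give such an estimate with probability at least $0.6$ for every $P$. This proves (i).

Suppose next that $h$ is an $\varepsilon$-solution, and put $H'=H_h/H_h(Y)$. By (8), $|\Psi^0(H')-V(P)|\le3\varepsilon$.

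Draw new observations and accept each $y$ with probability $h(y)$. The accepted points have law $H'$, and the acceptance probability is at least $(1-\varepsilon)/\kappa$. The value of $\Psi^0$ at the empirical distribution of $k$ accepted points estimates $\Psi^0(H')$. As in the proof of Lemma 2, this estimate has bias at most $2/k$ and bounded differences $2/k$. Consequently, $C\kappa/\varepsilon^2$ new observations suffice to estimate $\Psi^0(H')$ within $\varepsilon$ with probability at least $0.9$.

A procedure satisfying (ii) would therefore estimate $V(P)$ within $4\varepsilon$, with probability at least $0.6$, from $N+C\kappa/\varepsilon^2$ observations. For small enough $c$ and $\varepsilon_0$ this number is at most $N_0$, which is a contradiction. ∎

Theorems 2 and 3 together establish the order (6). Since constraints (2) may be vacuous, the same order is optimal whenever $m$ is bounded by a fixed power of $\kappa$, with constants depending on that power. The optimal dependence on larger $m$ is not determined here.
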